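# Integrality gaps and the Chvátal-Gomory rank of lifted relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chvátal-Gomory cuts in the lifted space of a Sherali-Adams or Lasserre relaxation, where every monomial of degree at most $d$ is an integer variable. For the unconstrained maximization of a form of degree $k\le d$ in $\pm1$ variables, we show that $r$ rounds reduce the integrality gap by a factor of at most $2(r+1)(4d)^{6k}$. This holds for every instance, and the dependence on $r$ is optimal. A refinement gives, for every $\epsilon\in(0,1/2]$, some $\delta>0$ and polytopes in $[0,1]^N$ with $O(N)$ inequalities on which a signed objective keeps a gap of $N^{\delta}$ after $N^{1-\epsilon}$ rounds in degree $N^\delta$. Without any lifting, $2N$ rounds close this gap. We also show that the degree-$d$ lifts of the $n$-cube have rank $n^{\Theta(d)}$ for $3\le d\le n^{1/600}$.

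## 1. Introduction

Let $Q\subseteq\mathbb R^N$ be convex and let $Q_I:=\operatorname{conv}(Q\cap\mathbb Z^N)$. The *Chvátal-Gomory closure* [4, 12] of $Q$ is
$$Q':=\{y\in Q:\ ay\le\lfloor\beta\rfloor\text{ whenever }a\in\mathbb Z^N\text{ and }ay\le\beta\text{ is valid for }Q\}.$$
We write $Q^{(r)}$ for its $r$-th iterate. The *rank* $\operatorname{rk}(Q)$ is the least $r$ with $Q^{(r)}=Q_I$. The largest rank of a polytope in $[0,1]^n$ is now known to be $\Theta(n^2)$. The lower bound is due to Rothvoß and Sanità [23], and the upper bound to Del Pia [7], improving on [11].

For an affine objective $f$ with positive maximum over $Q_I$, the *integrality gap* is
$$\operatorname{gap}(Q,f):=\sup\nolimits_Q f\,\big/\max\nolimits_{Q_I}f .$$
Pokutta and Stauffer [22], building on Chvátal, Cook, and Hartmann [5], showed that a gap alone forces a rank bound. If a polytope in the cube contains the origin and the unit vectors, then its rank is at least the logarithm of its gap for any nonnegative linear objective. Their argument moves a fractional point towards the origin and distinguishes inequalities with large and small right-hand sides. The same distinction underlies the approximations of closures of packing polytopes in [10, 19]. For specific problems, gaps surviving many rounds were obtained in [3, 26].

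These results concern cuts in the original variables. One may also introduce variables for products first and generate cuts afterwards, as is done in quadratic optimization [2, 9]. We ask how quickly the gap can shrink in that case.

Every function $p:\{0,1\}^n\to\mathbb R$ has a unique expansion $p=\sum_{S\subseteq[n]}p_Sx^S$, where $x^S:=\prod_{i\in S}x_i$. It is integer-valued if and only if all $p_S$ are integers. Let $V_d$ be the space of functions of degree at most $d$. We treat two hierarchies simultaneously:

- for *Sherali-Adams* [25], let $\mathcal H_D$ be the set of functions of at most $D$ coordinates;
- for *Lasserre* [18], let $\mathcal H_D:=V_D$.

A *pseudo-expectation of level $D$* is a linear functional $L$ on the functions on $\{0,1\}^n$ with $L(1)=1$ and $L(h^2)\ge0$ for all $h\in\mathcal H_D$. In either hierarchy, $L$ is a genuine expectation on any $D$ coordinates. For $1\le d\le D$ put
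$$Q_{D,d}:=\big\{(L(x^S))_{1\le|S|\le d}:\ L\text{ has level }D\big\}.$$
For a polytope $P$ cut out of $[0,1]^n$ by inequalities $\ell\ge0$, we define $Q_{D,d}(P)$ by also requiring $L(\ell h^2)\ge0$ for all these $\ell$ and all $h\in\mathcal H_D$.

We identify points of $Q_{D,d}$ with functionals on $V_d$, and $f\in V_d$ with the objective $L\mapsto L(f)$. The integer points of $Q_{D,d}$ are the evaluations at points of $\{0,1\}^n$. A round of cuts imposes $L(p)\ge0$ for every integer-valued $p\in V_d$ whose infimum over the current relaxation exceeds $-1$. There is no restriction on the number of cuts or on their coefficients.

Let $\chi_S:=\prod_{i\in S}(1-2x_i)$. A *form of degree $k\ge1$* is a nonzero linear combination of the $\chi_S$ with $|S|=k$. A form has mean zero, so its value measures the advantage over a random assignment, as in [16]. The standard hard examples are due to Grigoriev [14] and Schoenebeck [24].

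**Lemma 1.1.** *Fix $0<\alpha<1/2$ and $0<\gamma<1-2\alpha$. For all large $n$ there is a system of $m=\lceil n^{1+\alpha}\rceil$ parity equations $\chi_{S_e}=b_e$, with $|S_e|=3$ and $b_e=\pm1$, such that*

1. *the form $f=\sum_e b_e\chi_{S_e}$ satisfies $\max|f|\le2\sqrt{mn}$;*
2. *some Lasserre pseudo-expectation $L$ of level $\lfloor n^\gamma\rfloor$ satisfies $L(b_e\chi_{S_e})=1$ for all $e$.*

*In particular $L(f)/\max|f|\ge n^{\alpha/2}/2$.*

A random system has both properties with high probability. The first follows from Hoeffding's inequality and a union bound. For the second see [17, Theorem 1.2].

These systems also show the strength of lifted cuts. As the system is unsatisfiable, some set $T$ of its equations sums to $0=1$ modulo 2. The number $u_T(x)$ of violated equations in $T$ is then always odd. Hence $(u_T-1)/2$ is an integer-valued cubic polynomial, and it is at least $-1/2$ on $Q_{3,3}$. One round in degree 3 therefore removes a point that survives $\lfloor n^\gamma\rfloor$ Lasserre levels.

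Rounding of polynomial inequalities has been studied in proof complexity [15]. Rank lower bounds for refuting formulas follow from multiparty communication complexity [1, 13], in degrees that are at most logarithmic. Superpolynomial length bounds for tree-like refutations of polynomial degree were obtained recently in [8]. We are not aware of published integrality gap bounds for polynomially many rounds in polynomial degree.

Our main result is that, in both hierarchies and for every form $f$ of degree $k\le d$,
$$\operatorname{gap}\big(Q_{D,d}^{(r)},f\big)\ \ge\ \frac{\operatorname{gap}(Q_{D,d},f)}{2(r+1)(4d)^{6k}} .$$
Thus the rank grows at least linearly with the gap, rather than logarithmically. Moreover, for fixed $k$ the loss is polynomial in $d$, so polynomial gaps survive in lifts of dimension $2^{n^{\Omega(1)}}$.

The article is organized as follows. Section 2 develops the technique. In Section 3 we prove the bound above and determine the rank of $Q_{d,d}$ up to the constant in the exponent, for $3\le d\le n^{1/600}$. In Section 4 we reduce the loss in $r$ when the level is high, and construct polytopes whose gap survives a nearly linear number of rounds. Section 5 examines how far the estimates can be improved. Throughout, $\log$ is to the base 2.

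## 2. A technique for lower bounds in lifted spaces

We begin with a variant of the arguments in [5, Lemma 2.1] and [22, Lemma 2.1]. It uses a harmonic progression in place of the geometric one of [22].

**Lemma 2.1.** *Let $Q\subseteq\mathbb R^N$ be convex, $z\in Q_I$, $z+v\in Q$, $K\ge1$ and $r\ge0$. Suppose that every integral inequality $ay\le b$ valid for $Q_I$ with slack $s:=b-az<K+r$ satisfies $av\le s\max\{1,s/K\}$. Then*
$$z+\frac K{K+r}\,v\in Q^{(r)}.$$

*Proof.* Put $\lambda_t:=K/(K+t)$. We have $z+\lambda_0v\in Q$. Assume that $z+\lambda_tv\in Q^{(t)}$ for some $t<r$. By convexity, $z+\lambda_{t+1}v\in Q^{(t)}$.

Let $ay\le\beta$ be valid for $Q^{(t)}$ with $a$ integral, and put $s:=\lfloor\beta\rfloor-az\ge0$. We must show that $\lambda_{t+1}av\le s$. We know that $\lambda_tav<s+1$. If $s\ge K+t$, then
$$\lambda_{t+1}av\le\frac{K+t}{K+t+1}(s+1)\le s.$$
Otherwise the hypothesis gives $av\le s(K+t)/K\le s/\lambda_{t+1}$. ∎

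The difficulty lies in choosing $z$ so that an inequality with small slack has few terms. The uniform distribution is a poor choice, since multiplying an inequality by a monomial in $i$ new variables divides its slack by $2^i$. We use instead a distribution that sees the origin at many scales.

Let $t:=(1-\cos\theta)/2$, with $\theta$ uniform in $[0,\pi]$. Given $t$, draw $n$ independent bits, each equal to 1 with probability $t/2$. Let $\nu$ denote expectation under the resulting distribution. We write $U$ for the uniform expectation and $\|\cdot\|_q$ for its norms.

We use the hypercontractive inequalities [21, Theorems 9.21 and 9.22]: for $h\in V_i$ and $q\ge2$,
$$\|h\|_q\le(q-1)^{i/2}\|h\|_2,\qquad\|h\|_2\le\exp(i)\,\|h\|_1.\tag{1}$$
The next lemma combines them with a Markov-type inequality at a vertex of the cube, a device familiar from [20]. The essential point is that the exponent in its bounds is $i$ and not $d$.

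**Lemma 2.2.** *Let $p\in V_d$ be nonnegative on $\{0,1\}^n$. Put $B:=22d^3$ and $p^{[i]}:=\sum_{|S|=i}p_Sx^S$. For every $i\ge1$,*
$$\sum_{|S|=i}p_S^2\le B^{2i}\nu(p)^2.\tag{2}$$
*Moreover, if $w\in\{0,1\}^n$ has independent coordinates with a common mean $\rho$, then for $q\ge2$,*
$$\big(\mathbb E\,|p^{[i]}(w)|^q\big)^{1/q}\le(\sqrt q\,B)^i\,\nu(p).\tag{3}$$

*Proof.* The multilinear polynomial $p$ is nonnegative on $[0,1]^n$. For $x\in\{0,1\}^n$, the univariate polynomial
$$g_x(t):=p(tx)=\sum_{i=0}^dp^{[i]}(x)\,t^i$$
is therefore nonnegative on $[0,1]$. With $x$ uniform and $t$ as above, we have $\nu(p)=\mathbb E_x\mathbb E_t\,g_x(t)$.

Expand $g_x(t)=\sum_{m=0}^da_mC_m(1-2t)$ in the Chebyshev polynomials, defined by $C_m(\cos\theta)=\cos m\theta$. For $m\ge1$,
$$|a_m|=2\,\big|\mathbb E_t[g_x(t)\cos m\theta]\big|\le2\,\mathbb E_t\,g_x(t).$$
The coefficient of $t^i$ in $C_m(1-2t)$ is
$$\frac{(-4)^i}{(2i)!}\prod_{l=0}^{i-1}(m^2-l^2),$$
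which has absolute value at most $(2d^2)^i$. Hence $|p^{[i]}(x)|\le2d(2d^2)^i\,\mathbb E_t\,g_x(t)$ for $i\ge1$. Averaging over $x$ and applying (1) gives
$$2^i\|p^{[i]}\|_2\le2d\,(4\exp(1)d^2)^i\,\nu(p)\le B^i\nu(p).$$

For $|T|\le i$ let $A_T:=\sum_{S\supseteq T,\,|S|=i}p_S$. For every real $\rho$,
$$p^{[i]}(x)=\sum_TA_T\,\rho^{\,i-|T|}\prod_{l\in T}(x_l-\rho).\tag{4}$$
Taking $\rho=1/2$ shows that the coefficient of $\chi_T$ in $p^{[i]}$ is $\pm2^{-i}A_T$. By Parseval's identity,
$$\sum_TA_T^2\le B^{2i}\nu(p)^2 .$$
The terms with $|T|=i$ give (2).

For (3), given $w$, draw independent signs $\xi_l\in\{\pm1\}$ with means $w_l-\rho$. Unconditionally, $\xi$ is uniform. By (4), $p^{[i]}(w)$ is the conditional expectation given $w$ of $\sum_TA_T\rho^{i-|T|}\prod_{l\in T}\xi_l$. Jensen's inequality and (1) bound the left side of (3) by $q^{i/2}(\sum_TA_T^2)^{1/2}$. ∎

If $p$ is also integer-valued, then $|p_S|\le p_S^2$, and (2) yields
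$$\sum_{|S|=i}|p_S|\le B^{2i}\nu(p)^2\qquad(i\ge1).\tag{5}$$

We next define the lifted version of scaling towards the origin. For $R\subseteq[n]$, let $p|_R$ arise from $p$ by setting all variables outside $R$ to zero. If $R$ contains each index independently with probability $\rho$, put
$$L_\rho(p):=\mathbb E_R\,L(p|_R)=\sum_Sp_S\,\rho^{|S|}L(x^S).$$
Restrictions preserve $\mathcal H_D$, so $L_\rho$ has level $D$ whenever $L$ does. The symmetric counterpart of this operation is the noise operator, defined by $(T_\rho L)(\chi_S):=\rho^{|S|}L(\chi_S)$.

**Lemma 2.3.** *Let $K\ge1$, $r\ge0$ and $\rho\in[0,1]$. Suppose that*
$$\tfrac12\big(p(0)-L_\rho(p)\big)\le s\max\{1,s/K\}\tag{6}$$
*for every $L$ of level $D$ and every nonnegative integer-valued $p\in V_d$ with $s:=\frac12(\nu(p)+p(0))<K+r$. Then every $L$ of level $D$ satisfies*
$$U+\frac K{2(K+r)}\,(T_\rho L-U)\in Q_{D,d}^{(r)}.$$

*Proof.* Let $E_0$ be evaluation at the origin. Put $z:=\frac12(\nu+E_0)$ and $v:=\frac12(L_\rho-E_0)$. Then $z$ lies in the integer hull, and $z+v=\frac12(\nu+L_\rho)\in Q_{D,d}$. Integral inequalities valid for the integer hull correspond to nonnegative integer-valued $p\in V_d$, and (6) is the hypothesis of Lemma 2.1. With $\lambda:=K/(2(K+r))$, we obtain
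$$\Psi(L):=z+\lambda(L_\rho-E_0)\in Q_{D,d}^{(r)}$$
for every $L$ of level $D$.

For $a\in\{0,1\}^n$ and a functional $F$, define $F^a(p):=F(x\mapsto p(x\oplus a))$, where $\oplus$ is addition modulo 2. Coordinate flips preserve $V_d$, $\mathcal H_D$ and integrality, so they preserve $Q_{D,d}^{(r)}$. This set therefore contains the average of $(\Psi(L^a))^a$ over all $a$.

We compute this average from $F^a(\chi_S)=\chi_S(a)F(\chi_S)$. Both $z^a$ and $E_0^a$ average to $U$, and
$$\mathbb E_a\,((L^a)_\rho)^a(\chi_S)=\mathbb E_R\,\mathbb E_a\big[\chi_S(a)\chi_{S\cap R}(a)\big]L(\chi_{S\cap R})=\rho^{|S|}L(\chi_S).$$
Thus the average is $U+\lambda(T_\rho L-U)$. ∎

## 3. Deriving rank bounds from integrality gaps

We can now prove the main theorem.

**Theorem 3.1.** *In either hierarchy, let $1\le d\le D$, $r\ge0$ and $0\le\rho\le(4d)^{-6}$. Every pseudo-expectation $L$ of level $D$ satisfies*
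$$U+\frac{T_\rho L-U}{2(r+1)}\in Q_{D,d}^{(r)}.$$
*Consequently, for every form $f$ of degree $k\le d$,*
$$\operatorname{gap}\big(Q_{D,d}^{(r)},f\big)\ge\frac{\operatorname{gap}(Q_{D,d},f)}{2(r+1)(4d)^{6k}}\qquad\text{and}\qquad\operatorname{rk}(Q_{D,d})\ge\frac{\operatorname{gap}(Q_{D,d},f)}{2(4d)^{6k}}-1.$$

*Proof.* We apply Lemma 2.3 with $K=1$. We have $\rho B^2\le1/8$, and $0\le L(x^S)\le1$ for $|S|\le d$. By (5),
$$\tfrac12\big(p(0)-L_\rho(p)\big)\le\tfrac12\sum_{i\ge1}(\rho B^2)^i\,\nu(p)^2\le\frac{\nu(p)^2}{14}\le s^2,$$
so (6) holds. For a form of degree $k$ we have $U(f)=0$ and $(T_\rho L)(f)=\rho^kL(f)$. Taking $\rho=(4d)^{-6}$ gives the gap bound. The rank bound follows because the integer hull has gap 1. ∎

**Remark 3.2.** Homogeneity can be dropped if deviations from the mean are measured in both directions. Let $f\in V_k$ with $k\le d$ and $U(f)=0$. Then $\psi(\tau):=(T_\tau L)(f)$ is a polynomial of degree at most $k$. The extremal property of Chebyshev polynomials gives $|\psi(1)|\le(4/\rho)^k\max_{[0,\rho]}|\psi|$. Hence $r$ rounds reduce $\sup|L(f)|$ by a factor of at most $2(r+1)4^k(4d)^{6k}$.

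We first apply the theorem to cubic forms.

**Corollary 3.3.** *Let $0<\epsilon<1/4$ and $\delta:=\epsilon/40$. For all large $n$ there is a cubic form $f$ such that, in both hierarchies,*
$$\operatorname{gap}\big(Q_{d,d}^{(r)},f\big)>n^{1/4-\epsilon}\qquad\text{for all }3\le d\le2n^\delta\text{ and }r\le n^\delta.$$

*Proof.* Lemma 1.1 with $\alpha=1/2-\epsilon$ and $\gamma=\epsilon$ gives an initial gap of at least $n^{1/4-\epsilon/2}/2$. Theorem 3.1 loses a factor $O(n^{19\delta})$, and $19\delta<\epsilon/2$. ∎

Since $d$ may be large, we can also handle procedures that alternate between lifting and rounding. Consider derivations of inequalities $p\ge0$, with $p\in V_d$. The axioms are those $p$ that are sums of squares of elements of $V_d$. The rules are:

- taking nonnegative combinations;
- multiplying by a literal $x_i$ or $1-x_i$;
- rounding $p+\theta\ge0$ to $p\ge0$, when $p$ is integer-valued and $0\le\theta<1$.

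The *rank* of a derivation is the largest number of multiplications and roundings along a path.

**Corollary 3.4.** *For $\epsilon,\delta$ and $f$ as in Corollary 3.3, no such derivation of degree and rank at most $n^\delta$ proves $f\le n^{1/4-\epsilon}\max f$.*

*Proof.* Put $d=r=\lfloor n^\delta\rfloor$, and let $Q$ be the Lasserre relaxation $Q_{d+r,d+r}$. We claim that if $p\ge0$ has a derivation of rank $t\le r$, then $L(wp)\ge0$ on $Q^{(t)}$ for every product $w$ of at most $r-t$ literals.

For the axioms this follows from $wh^2=(wh)^2$. The first two rules preserve the claim directly. If it holds for $p+\theta$ with rank $t<r$, then $L(wp)\ge-\theta L(w)\ge-\theta$ on $Q^{(t)}$. When $p$ is integer-valued, so is $wp$, and hence $L(wp)\ge0$ on $Q^{(t+1)}$. This proves the claim.

Taking $w=1$ shows that every derived inequality is valid for $Q^{(r)}$. Now apply Corollary 3.3. ∎

For objectives of higher degree, the number of rounds becomes exponential in $d$.

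**Corollary 3.5.** *For all large $n$ and $3\le d\le n^{1/600}$, in both hierarchies,*
$$n^{d/160}\le\operatorname{rk}(Q_{d,d})\le O(n^{2d}).$$

*Proof.* The Sherali-Adams relaxation is a rational polytope in a 0/1 cube of dimension at most $n^d$, so its rank is $O(n^{2d})$ by [7]. It contains the Lasserre relaxation and has the same integer points. It therefore remains to prove the lower bound for Lasserre.

Let $t:=\lfloor d/3\rfloor\ge d/5$, and choose $t$ disjoint blocks of $\lfloor n/t\rfloor\ge\sqrt n$ variables. Apply Lemma 1.1 to each block with $\alpha=\gamma=1/4$. The resulting pseudo-expectations have level at least $d$. Take their tensor product, using the uniform expectation on the remaining variables. It has level $d$, because a tensor product of positive semidefinite bilinear forms is positive semidefinite.

The product of the $t$ cubic forms is a form of degree $3t\le d$ with gap at least $(n^{1/16}/2)^t$. Since $d^{18}\le n^{3/100}$, Theorem 3.1 gives, for large $n$,
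$$\operatorname{rk}(Q_{d,d})\ge\frac12\left(\frac{n^{1/16}}{2(4d)^{18}}\right)^t-1\ge n^{t/32}.\qquad∎$$

## 4. Constructing nearly linear lower bounds

The factor $r+1$ in Theorem 3.1 confines us to fewer rounds than the initial gap. We now replace it by an arbitrarily small power of $r$, provided that the level is somewhat larger than $r$. After a slightly stronger scaling, the terms of high degree in an inequality of small slack become negligible. The remaining terms usually involve so few variables that $L$ is a genuine expectation on them.

We need the following lemma. Its proof is the sum-free set argument of Crowston et al. [6], which we include for completeness.

**Lemma 4.1.** *An integer-valued $g\in V_j$, with $j\ge1$, depends on at most $4^j(U(g)-\min g)$ variables.*

*Proof.* Write $g=U(g)+\sum_{S\in\mathcal S}\hat g(S)\chi_S$, where the sets in $\mathcal S$ are nonempty and their coefficients are nonzero. These coefficients are multiples of $2^{-j}$. Suppose that $g$ depends on $u$ variables, and view sets as vectors over $\mathbb F_2$.

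A random element of the span of $\mathcal S$ has expected size $u/2$. Choose an element of size at least $u/2$, and write it as $S_1+\dots+S_m$ with $S_l\in\mathcal S$ and $m$ minimal. Then $m\ge u/(2j)$. By minimality, the $S_l$ are linearly independent and their span contains no other member of $\mathcal S$.

Choose $x$ uniformly subject to $\chi_{S_l}(x)=-\operatorname{sign}\hat g(S_l)$ for all $l$. Every other $\chi_S$ with $S\in\mathcal S$ has mean zero. Hence $\min g\le U(g)-m2^{-j}$, and the claim follows from $2j\cdot2^j\le4^j$. ∎

**Theorem 4.2.** *In either hierarchy, let $d,r,j\ge1$ be integers, and suppose that*
$$D\ge r\big((8d)^6\log(2r)\big)^j\qquad\text{and}\qquad0\le\rho\le(4d)^{-6}r^{-2/j}.$$
*Then $\frac34U+\frac14T_\rho L\in Q_{D,d}^{(r)}$ for every $L$ of level $D$. Consequently, for every form $f$ of degree $k\le d$,*
$$\operatorname{gap}\big(Q_{D,d}^{(r)},f\big)\ge\frac{\operatorname{gap}(Q_{D,d},f)}{4\,r^{2k/j}\,(4d)^{6k}}.$$

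*Proof.* We apply Lemma 2.3 with $K=r$. Let $p\in V_d$ be nonnegative and integer-valued, put $\sigma:=\nu(p)$, and assume that $\sigma+p(0)<4r$. To verify (6), it suffices to prove $L_\rho(p)\ge-\sigma$.

Let $g:=\sum_{i\le j}p^{[i]}$. For the random set $R$ defining $L_\rho$, put
$$H_R:=\sum_{S\subseteq R,\ |S|>j}|p_S|.$$
Since $p\ge0$ and $0\le L(x^S)\le1$ for $|S|\le d$, we have
$$\min g|_R\ge-H_R,\qquad L(p|_R)\ge L(g|_R)-H_R.\tag{7}$$
From (5) and $\rho B^2\le r^{-2/j}/8$ we obtain
$$\mathbb E\,H_R\le\sigma^2\sum_{i>j}(\rho B^2)^i\le\frac{\sigma^2}{56r^2}\le\min\Big\{1,\frac\sigma{14}\Big\}.\tag{8}$$

Put $q:=3\log(2r)$ and $M:=32r(\sqrt q\,B^2)^j$. Call $R$ *good* if $H_R\le M$ and $U(g|_R)\le M$, and *bad* otherwise.

We first bound the probability that $R$ is bad. By (8) and Markov's inequality, $\Pr[H_R>M]\le1/(32rB^{2j})$. If $w$ is the characteristic vector of $R$, then
$$U(g|_R)=p(0)+\sum_{i=1}^j2^{-i}p^{[i]}(w).$$
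By (3), this random variable has $q$-norm at most $8r(\sqrt q\,B)^j$. As $q\ge2$ and $4^q=(2r)^6$, it follows that
$$\Pr[U(g|_R)>M]\le(4B^j)^{-q}\le\frac1{32rB^{2j}}.$$
Thus $R$ is bad with probability at most $1/(16rB^{2j})$.

If $R$ is good, then (7) gives $U(g|_R)-\min g|_R\le2M$. By Lemma 4.1, the number of variables on which $g|_R$ depends is at most
$$4^j\cdot2M=64r\big(1936\sqrt q\,d^6\big)^j\le r\big((8d)^6\log(2r)\big)^j\le D.$$
On these variables $L$ is a genuine expectation, so $L(g|_R)\ge\min g|_R\ge-H_R$.

If $R$ is bad, then (5) and $p(0)\ge0$ still give
$$L(g|_R)\ge-\sum_{i=1}^jB^{2i}\sigma^2\ge-2B^{2j}\sigma^2.$$

Combining the two cases with (7), (8) and $\sigma<4r$ yields
$$L_\rho(p)\ge-2\,\mathbb E\,H_R-\frac{2B^{2j}\sigma^2}{16rB^{2j}}\ge-\frac\sigma7-\frac\sigma2\ge-\sigma.$$
The gap bound follows as in Theorem 3.1. ∎

We now return to ordinary 0/1 programs. Given a system as in Lemma 1.1, introduce a variable $y_e$ indicating that equation $e$ is satisfied. Let $N:=n+m$. Define $P\subseteq[0,1]^N$ by requiring, for each $e$, that $((x_i)_{i\in S_e},y_e)$ lie in the convex hull of the eight 0/1 points with $y_e=(1+b_e\chi_{S_e}(x))/2$. Apart from the bounds, this takes eight inequalities per equation, each with four nonzero coefficients equal to $\pm1$. The objective
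$$F:=\sum_e(2y_e-1)$$
counts satisfied equations minus violated ones.

**Theorem 4.3.** *For every $\epsilon\in(0,1/2]$ there is $\delta>0$ such that, for arbitrarily large $N$, some polytope $P\subseteq[0,1]^N$ of this form has the following properties.*

1. *In both hierarchies, with $D=r=\lfloor N^{1-\epsilon}\rfloor$ and $d=\lfloor N^\delta\rfloor$,*
$$\operatorname{gap}\big(Q_{D,d}(P)^{(r)},F\big)\ge N^\delta.$$
2. *Without lifting, $\operatorname{gap}(P^{(2N)},F)=1$.*

*Proof.* For the first claim it suffices to treat Lasserre. Put
$$\alpha:=\epsilon/5,\qquad j:=\lceil48/\alpha\rceil,\qquad\delta:=\alpha/(24j).$$
Take the system and the form $f$ of Lemma 1.1 with $\gamma=1-3\alpha$, and let $D_0:=\lfloor n^{1-3\alpha}\rfloor$. For large $n$ we have $N\le3n^{1+\alpha}\le n^2$. Consequently
$$r\le3n^{1-4\alpha},\qquad d^{6j}\le n^{\alpha/2},\qquad d^{18}\le n^{\alpha/8},\qquad r^{6/j}\le n^{\alpha/8}.$$
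The first two bounds show that $D_0\ge3D+3$ and that Theorem 4.2 applies to $Q:=Q_{D_0,3d}$. The other two then give
$$\operatorname{gap}(Q^{(r)},f)\ge\frac{n^{\alpha/2}}{8\,r^{6/j}(12d)^{18}}=\Omega(n^{\alpha/4}),$$
which exceeds $N^\delta$ for large $n$.

It remains to transfer this bound to $P$. Let $\varphi(x):=(x,y(x))$ be the integer point of $P$ determined by $x\in\{0,1\}^n$. Map a functional $L$ to $\bar L$, where $\bar L(p):=L(p\circ\varphi)$. Composition with $\varphi$ multiplies degrees by at most three.

For each defining inequality $\ell\ge0$ of $P$, the function $\ell\circ\varphi$ is a nonnegative function of three variables. It is therefore the square of an element of $V_3$. As $D_0\ge3D+3$, the map sends $Q$ into $Q_{D,d}(P)$.

Suppose that it sends $Q^{(t)}$ into $Q_{D,d}(P)^{(t)}$. If an integer-valued $p$ of degree at most $d$ has infimum greater than $-1$ on the latter set, then so does the integer-valued polynomial $p\circ\varphi\in V_{3d}$ on $Q^{(t)}$. Hence $\bar L(p)\ge0$ for all $L\in Q^{(t+1)}$. By induction, $Q^{(r)}$ is sent into $Q_{D,d}(P)^{(r)}$. Since $F\circ\varphi=f$, the first claim follows.

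For the second claim we use a theorem of Eisenbrand and Schulz [11]: for a polytope in $[0,1]^N$, an inequality with integral normal $c$ that is valid for the integer hull is valid after $N+\|c\|_1$ rounds. The optimal upper bound on $\sum_ey_e$ has $\|c\|_1=m\le N$. ∎

Thus, on these polytopes, passing to a lift of degree $N^\delta$ saves at most a factor $O(N^\epsilon)$ in the number of rounds, even if one asks only for an approximation within a factor below $N^\delta$.

## 5. Examining the limits of the method

We first show that the factor $r+1$ in Theorem 3.1 has the right order. The example is the maximum cut problem on the complete graph, whose rank in the edge variables was already studied in [5].

**Proposition 5.1.** *Let $f:=-\sum_{|S|=2}\chi_S$, $d\ge3$ and $d+r\le n$. In the Sherali-Adams hierarchy,*
$$\frac{n-1}{(r+1)(4d)^{13}}\le\operatorname{gap}\big(Q_{d,d}^{(r)},f\big)\le\frac n{d+r-1}.$$

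*Proof.* We have $\max f=\lfloor n/2\rfloor$. Let $w$ be uniform among the points of $\{0,1\}^{2d}$ with exactly $d$ ones. Put $L(\chi_S):=\mathbb E\,\chi_{[|S|]}(w)$ for $|S|\le d$, and $L(\chi_S):=0$ otherwise. Then $L$ has level $d$ and $L(f)=\binom n2/(2d-1)$. The initial gap is thus at least $(n-1)/(2d)$, and Theorem 3.1 gives the lower bound.

For $W\subseteq[n]$ let $c_W(x)$ count the pairs in $W$ with different values. We claim that $L(c_W)\le\lfloor m^2/4\rfloor$ on $Q_{d,d}^{(r)}$ whenever $m:=|W|=d+r$. For $r=0$ this holds because $L$ is a genuine expectation on $W$.

For $r\ge1$, the identity $(m-2)c_W=\sum_{i\in W}c_{W\setminus\{i\}}$ shows inductively that, on the preceding closure,
$$L(c_W)\le\frac m{m-2}\left\lfloor\frac{(m-1)^2}4\right\rfloor .$$
The right side equals $m^2/4$ for even $m$. For odd $m$ it equals $\frac{m^2-1}4+\frac{m-1}{2(m-2)}$, and the last fraction is less than 1 because $m\ge5$. Rounding proves the claim.

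It follows that $-\sum_{S\subseteq W,\,|S|=2}L(\chi_S)=2L(c_W)-\binom m2\le m/2$. Averaging over $W$ gives $L(f)\le n(n-1)/(2(m-1))$, and hence the upper bound. ∎

Next we show that the parameter $\rho$ in the first assertion of Theorem 3.1 must be polynomially small in $d$, even for one round.

**Proposition 5.2.** *There is a constant $C$ with the following property. For all large $d$ and $C\sqrt{(\log d)/d}\le\rho\le1$, in either hierarchy, some $L$ of level $d$ on a suitable cube satisfies $\frac34U+\frac14T_\rho L\notin Q_{d,d}'$.*

*Proof.* Apply Lemma 1.1 with $\alpha=\gamma=1/4$ on $d^4$ variables, so that $m=d^5$. Let $T$ be a set of equations summing to $0=1$, and let $b$ be the largest odd integer with $4b\le d$. Replace each variable by a block of $b$ equal copies, and add a block of $b$ zeros. The pseudo-expectation of the lemma induces a pseudo-expectation $L$ of level $d$ on the larger cube.

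Let $u$ count the equations of $T$ violated by the majority values of the blocks. Let $I$ indicate that $\sum_i(1-2x_i)\ge\rho b/2$ on the additional block. Then $p:=I(u-1)/2$ is integer-valued. The function $Iu$ is a sum of nonnegative functions of at most $4b$ variables. Hence $p\in V_d$ is at least $-1/2$ on $Q_{d,d}$, and so it is nonnegative on $Q_{d,d}'$.

The operator $T_\rho$ flips each bit independently with probability $(1-\rho)/2$. With $\eta:=\exp(-\rho^2b/8)$, Hoeffding's inequality gives $U(I)\le\eta$ and $(T_\rho L)(I)\ge1-\eta$. On the blocks of any one equation, $L$ is a genuine distribution satisfying that equation, and the noise changes each majority with probability at most $\eta$. Hence $(T_\rho L)(Iu)\le3m\eta$. Altogether,
$$(3U+T_\rho L)(p)\le\tfrac12(7m\eta-1),$$
which is negative if $C$ is large enough. ∎

We close with what the method leaves open. Our gaps concern the advantage over a random assignment. They do not give a constant-factor gap in polynomial degree for a nonnegative objective, such as the number of satisfied equations. The proofs also use that every cut is valid on the whole cube. They therefore bound derivations of valid inequalities, and not refutations of infeasible systems. Finally, we do not know whether Theorem 3.1 has an analogue for split cuts with a loss polynomial in $r$ and $d$.
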